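# SHARP CONVERGENCE BOUNDS FOR CONSTRAINT PRECONDITIONING IN INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint preconditioners are analyzed for the doubly augmented equations of an interior method with barrier parameter $\mu$. Let $d$ be the dimension of the null space of the constraint rows whose diagonal weights are $O(\mu)$. Forsgren, Gill, and Griffin proved that all but $d$ eigenvalues of the preconditioned matrix are $1+O(\mu^{1/2})$. Under their assumptions, it is shown that all eigenvalues are $1+O(\mu)$ apart from at most $d$ couples, in each of which the deviations from one have opposite signs and product $O(\mu)$. If the condensed matrix is uniformly positive definite, this yields an explicit bound $2\Gamma^d\rho^k$ on the relative energy-norm error after $k$ conjugate-gradient iterations. The bound is $O(\mu^j)$ for $k=d+j$, where the earlier cluster gives $O(\mu^{j/2})$. Its rate and its constant are both best possible over systems of arbitrary dimension. A further result makes no assumption on the inertia and allows the preconditioner to be applied with relative error $\eta\le1/2$ in its own norm. Within $d+j$ iterations, the untruncated flexible conjugate-gradient method either finds a direction with curvature below a fixed threshold or reduces the preconditioned residual by a factor $O((\mu+\eta)^j)$. This order is also sharp. The upper bounds extend to two active-set preconditioners. Exact arithmetic is assumed.

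**Key words.** interior methods, KKT systems, constraint preconditioning, conjugate-gradient method, inexact preconditioning, residual polynomials

**AMS subject classifications.** 65F08, 65F10, 65K05, 90C51

## 1. Introduction

A primal-dual interior method spends most of its effort on linear equations of the form

$$
\begin{pmatrix}H&-A^T\\ A&D\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix},\tag{1.1}
$$

where $H$ is symmetric, $A$ is $m\times n$, and $D$ is diagonal and positive definite. As the barrier parameter $\mu$ tends to zero, some diagonals of $D$ tend to zero and others to infinity.

Forsgren, Gill, and Griffin [8] replace (1.1) by an equivalent symmetric system $B(\nu)x=b(\nu)$ with $\nu\ne0$, and precondition it with $P(\nu)$, where

$$
B(\nu)=\begin{pmatrix}H+(1+\nu)A^TD^{-1}A&\nu A^T\\ \nu A&\nu D\end{pmatrix},\qquad
P(\nu)=\begin{pmatrix}M+(1+\nu)A^TD^{-1}A&\nu A^T\\ \nu A&\nu D\end{pmatrix},
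$$

and $M$ is a symmetric approximation of $H$. The choice $\nu=1$ gives the *doubly augmented system*. The inertia is called *correct* if the *condensed matrix* $H+A^TD^{-1}A$ is positive definite. In that case $B(\nu)$ is positive definite for $\nu>0$, and the preconditioned conjugate-gradient (PCG) method applies. Our purpose is to determine how fast it converges.

### 1.1. Properties of the preconditioned matrix

Let $A_{\mathcal S}$ consist of the rows of $A$ for which $D_{ii}=O(\mu)$, and set

$$
d=n-\operatorname{rank}(A_{\mathcal S}).
$$

The main result of [8, Theorem 3.6] states that the eigenvalues of $P(\nu)^{-1}B(\nu)$ are bounded and independent of $\nu$, that at least $m$ of them equal one, and that all but at most $d$ are $1+O(\mu^{1/2})$. Theorems 4.1 and 4.2 of [8] give the same cluster for two cheaper *active-set* preconditioners.

Three issues remain.

1. The cluster radius $\mu^{1/2}$ is much larger than the radius visible in the experiments of [8] (see section 6).
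2. The usual device of spending one iteration on each outlying eigenvalue (see, e.g., Axelsson and Lindskog [1]) gives only an error $O(\mu^{j/2})$ after $d+j$ iterations. It also presupposes correct inertia.
3. An advantage of the doubly augmented system is that the preconditioner may be applied inexactly, but the analysis of this case is left open in [8].

For $D=0$, the spectrum and Krylov dimension under constraint preconditioning were studied by Keller, Gould, and Wathen [13]. Dollar et al. [6] treat a nonzero $(2,2)$ block and show that the eigenvalues cluster when this block is small. General inequalities for the eigenvalues of a definite matrix times an indefinite one are given by Li and Mathias [15] and Xi and Zhang [18].

The closest convergence results are those of Moret [16] and Blechta [2]. Moret bounds the GMRES residual for a compact perturbation of the identity by a product of singular values. Blechta extends this to compact perturbations of operators for which GMRES converges linearly. Both concern one fixed invertible operator. Linear convergence bounds for variable preconditioning are given by Golub and Ye [9] and Notay [17], and, in sharp form for flexible GMRES, by Güttel and Nyman [11].

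### 1.2. Sharp bounds for the PCG method

The three issues are addressed as follows, under the assumptions listed in section 1.3.

Theorem 3.2 strengthens [8, Theorem 3.6] with no additional hypothesis. The deviations from one that are not $O(\mu)$ belong to at most $d$ couples, each with product $O(\mu)$.

Theorem 3.4 converts this structure into a PCG error bound for systems with uniformly correct inertia. A couple contains two eigenvalues but costs only one power of $\mu$, so the error after $d+j$ iterations is $O(\mu^j)$. The ratio of the bound to the worst case over all dimensions tends to one as the number of iterations grows. For exact solves and uniformly correct inertia, the order $\mu^j$ alone can also be obtained by inserting Horn's singular-value inequality [12] into Moret's bound. That route loses a factor close to two at every iteration.

Theorem 5.2 treats a flexible method with a curvature test, inexact solves that may vary between iterations, and arbitrary inertia. For any given $A$, $D$, and admissible $M$, it determines the worst-case residual in each of the first $n$ iterations to within a constant factor per iteration.

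The polynomial estimate behind Theorem 3.4 adapts work of Christiansen, Simon, and Zinchenko [4, 5]. The use of determinants in section 5 follows an idea of Moret [16], and the worst-case initial errors are those of Greenbaum [10].

### 1.3. Notation and assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_C=(x^TCx)^{1/2}$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. Throughout, $m\ge1$, the scalar $\nu>0$ is fixed, and arithmetic is exact. Order symbols refer to $\mu\to0$. The error and residual of an iterate $x^{(k)}$ for $Bx=b$ are $e_k=B^{-1}b-x^{(k)}$ and $r_k=b-Bx^{(k)}$.

The asymptotic statements use the following assumptions from [8].

- (A1) $\|H\|=O(1)$ and $\|A\|=O(1)$.
- (A2) The row indices split into sets $\mathcal S$, $\mathcal M$, and $\mathcal B$, on which $D_{ii}$ is $O(\mu)$, $\Theta(1)$, and $\Omega(1/\mu)$, respectively.
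- (A3) The rank of $A_{\mathcal S}$ is constant, and its least nonzero singular value is $\Theta(1)$.
- (P) $\|M\|=O(1)$, and $M+A^TD^{-1}A$ is positive definite with least eigenvalue $\Omega(1)$.

The next assumption, *uniformly correct inertia*, is used only where stated.

- (A4) $H+A^TD^{-1}A$ is positive definite with least eigenvalue $\Omega(1)$.

## 2. A common form for the preconditioned equations

The following definition allows all three preconditioners to be analyzed together.

**DEFINITION 2.1** (core and type). *Let $P$ be symmetric positive definite and let $B$ be symmetric. A pair of symmetric matrices $(K,\Delta)$ is a* core *of $(P,B)$ if, for some nonsingular $L$,*

$$
P=L\begin{pmatrix}K&\\&I\end{pmatrix}L^T,\qquad B=L\begin{pmatrix}K+\Delta&\\&I\end{pmatrix}L^T .
$$

*Let $\kappa_1\le\kappa_2\le\cdots$ be the eigenvalues of $K$. Put $w_i=\|\Delta\|/\kappa_i$, with $w_i=0$ if $i$ exceeds the order of $K$. For an integer $d\ge0$ and scalars $0<\epsilon<w$, the pair $(P,B)$ has* type $(d,w,\epsilon)$ *if it has a core with $w_1\le w$ and $w_{d+1}\le\epsilon$.*

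The eigenvalues of $P^{-1}B$ are those of $I+K^{-1}\Delta$, together with some ones.

**PROPOSITION 2.2** (type of the constraint preconditioner). *If $K=M+A^TD^{-1}A$ is positive definite, then $(K,H-M)$ is a core of $(P(\nu),B(\nu))$. Under* (A1)–(A3) *and* (P)*, there are constants $w$ and $c$ such that the pair has type $(d,w,c\mu)$ for all small $\mu$. If* (A4) *also holds, then $B(\nu)\succeq\tau P(\nu)$ for a constant $\tau\in(0,1)$.*

*Proof.* With $y=x_2+D^{-1}Ax_1$, we have

$$
x^TP(\nu)x=x_1^TKx_1+\nu y^TDy,\qquad x^TB(\nu)x=x_1^T(H+A^TD^{-1}A)x_1+\nu y^TDy.\tag{2.1}
$$

The change of variables $x\mapsto(x_1,(\nu D)^{1/2}y)$ gives the core. The assumptions imply $\|\Delta\|=O(1)$ and $\kappa_1=\Omega(1)$.

If $d=n$, then $w_{d+1}=0$. Otherwise, let $\sigma$ be the least nonzero singular value of $A_{\mathcal S}$. As in [8, Lemma 3.5], every unit vector $u$ in the range of $A_{\mathcal S}^T$ satisfies $u^TKu\ge\sigma^2/\|D_{\mathcal S}\|-\|M\|$. This range has dimension $n-d$, so the Courant–Fischer theorem gives $\kappa_{d+1}=\Omega(1/\mu)$.

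Finally, if $K+\Delta\succeq\gamma I$ with $\gamma>0$, then $K\preceq(1+\|\Delta\|/\gamma)(K+\Delta)$. This proves the last claim. $\square$

## 3. Constraint preconditioning with exact solves

Write the eigenvalues of $P^{-1}B$ that exceed one as $1+\theta_i^+$, and those below one as $1-\theta_i^-$. Let $\theta_i$ denote the two lists of deviations merged. All three lists are arranged in nonincreasing order and continued with zeros.

### 3.1. Properties of the eigenvalue cluster

The first and third inequalities below are classical, being instances of Ostrowski's theorem (see [15]) and Horn's inequality [12]. The second links the two sides of the spectrum. Its proof uses the reduction to a plane that is familiar from the inequalities of Aronszajn and Wielandt.

**LEMMA 3.1** (coupling of the deviations). *For any core and all $i,j,k\ge1$,*

$$
\theta_i^\pm\le w_i,\qquad \theta_i^+\theta_j^-\le w_1w_{i+j},\qquad \theta_1\cdots\theta_k\le w_1\cdots w_k .
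$$

*Proof.* Each inequality is trivial if its left-hand side vanishes, so assume otherwise. Let $\mathcal U_+$ be spanned by $K$-orthogonal eigenvectors of $K^{-1}\Delta$ for $\theta_1^+,\dots,\theta_i^+$. Define $\mathcal U_-$ in the same way for $-\theta_1^-,\dots,-\theta_j^-$. Then

$$
u^T\Delta u\ge\theta_i^+\,u^TKu\ \text{ on }\mathcal U_+,\qquad -u^T\Delta u\ge\theta_j^-\,u^TKu\ \text{ on }\mathcal U_-.\tag{3.1}
$$

By the Courant–Fischer theorem, $\mathcal U_+$ contains a unit vector $u$ with $u^TKu\ge\kappa_i$. Hence $\theta_i^+\le w_i$. The negative side is handled identically.

Similarly, $\mathcal U_+\oplus\mathcal U_-$ contains a unit vector $u$ with $u^TKu\ge\kappa_{i+j}$. Choose nonzero $u_\pm\in\mathcal U_\pm$ whose span contains $u$, and let $X=(u_+\ \ u_-)$. Both $X^TKX$ and $X^T\Delta X$ are diagonal, so (3.1) gives

$$
\theta_i^+\theta_j^-\le\frac{|\det(X^T\Delta X)|}{\det(X^TKX)} .
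$$

The quotient is unchanged if $X$ is replaced by an orthonormal basis of its range. The numerator is then at most $\|\Delta\|^2$. The two eigenvalues of $X^TKX$ are then at least $\kappa_1$ and $\kappa_{i+j}$, respectively. This proves the second inequality.

Horn's inequality states that the product of the $k$ largest singular values is submultiplicative. Applied to $K^{-1/2}\Delta K^{-1/2}$, it gives the third inequality. $\square$

For a pair of type $(d,w,\epsilon)$, the lemma gives

$$
\theta_1\le w,\qquad \theta^\pm_{d+1}\le\epsilon,\qquad \theta_i^+\theta^-_{d+1-i}\le w\epsilon\quad(1\le i\le d).\tag{3.2}
$$

We call $(\theta_i^+,\theta_{d+1-i}^-)$ the $i$th *couple*. Either member may be zero. Every deviation larger than $\epsilon$ belongs to a couple.

**THEOREM 3.2** (structure of the eigenvalue cluster). *Assume* (A1)–(A3) *and* (P)*. The deviations of the eigenvalues of $P(\nu)^{-1}B(\nu)$ from one are bounded and satisfy:*

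- (a) $\theta_{d+1}^\pm=O(\mu)$*, and $\theta_i^+\theta^-_{d+1-i}=O(\mu)$ for $1\le i\le d$;*
- (b) $\theta_{2d+1}=O(\mu)$*, and $\theta_i\theta_{2d+1-i}=O(\mu)$ for $1\le i\le d$;*
- (c) $\theta_1\cdots\theta_{d+j}=O(\mu^j)$ *for each $j\ge1$.*

*Proof.* By Proposition 2.2, (3.2) holds with $w$ constant and $\epsilon=c\mu$. This gives boundedness and (a). The third inequality of Lemma 3.1 gives (c).

The couples contain at most $2d$ deviations, so $\theta_{2d+1}\le\epsilon$. Let $l=2d+1-i$, and suppose that $\theta_i\theta_l>w\epsilon$. Then $\theta_l>\epsilon$, so the $l$ largest deviations all belong to couples. By (3.2), none of the $i$ largest can share a couple with another of the $l$ largest. Therefore $l\le i+2(d-i)=2d-i$, a contradiction. $\square$

Because the spectrum does not depend on $\nu$, the theorem also holds for $\nu<0$. Part (b) contains the estimate $\theta_{d+1}=O(\mu^{1/2})$ of [8], since $\theta_{d+1}^2\le\theta_d\theta_{d+1}$ for $d\ge1$.

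Part (b) also shows that if $i\le d$ eigenvalues stay bounded away from one, then all but at most $2d-i$ eigenvalues are $1+O(\mu)$. When $i=d$, the whole cluster has radius $O(\mu)$. This particular case can also be derived from the quadratic perturbation bound of Li and Li [14].

The next result shows that (3.2) cannot be tightened.

**PROPOSITION 3.3** (systems with prescribed couples). *Let $0<\epsilon<w$, $s_1,\dots,s_d\in[\epsilon,w]$, and $y_1,\dots,y_h\in[-\epsilon,\epsilon]$. Put $n=2d+h$, $m=d+h$, and*

$$
M=\frac1wI,\qquad A=(0\ \ I_m),\qquad D=\frac{w\epsilon}{w-\epsilon}I .
$$

*There is a symmetric $H$ with $\|H-M\|\le1$ such that $(P(\nu),B(\nu))$ has type $(d,w,\epsilon)$ and the eigenvalues of $P(\nu)^{-1}B(\nu)$ are the numbers $1-s_i$, $1+w\epsilon/s_i$, and $1+y_j$, together with $m$ ones.*

*Proof.* Here $K^{-1}=\operatorname{diag}(wI_d,\epsilon I_m)$. On coordinates $i$ and $d+i$, let $\Delta=H-M$ be the reflection

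$$
\begin{pmatrix}c_i&\sqrt{1-c_i^2}\\ \sqrt{1-c_i^2}&-c_i\end{pmatrix},\qquad c_i=\frac{w\epsilon/s_i-s_i}{w-\epsilon}\in[-1,1].
$$

The corresponding block of $K^{-1}\Delta$ has trace $w\epsilon/s_i-s_i$ and determinant $-w\epsilon$, so its eigenvalues are $-s_i$ and $w\epsilon/s_i$. On the remaining coordinates, let $\Delta=\operatorname{diag}(y_j/\epsilon)$. $\square$

### 3.2. Convergence of the PCG method

For $0<\epsilon<1$ and $\xi>-1$, define

$$
\rho=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}},\qquad \psi(\xi)=\frac{\xi+\epsilon^2}{\epsilon(1+\xi)},\qquad
\phi(\xi)=\begin{cases}1,&|\xi|\le\epsilon,\\ |\psi(\xi)|+\sqrt{\psi(\xi)^2-1},&|\xi|>\epsilon.\end{cases}\tag{3.3}
$$

The function $\psi$ is increasing, with $\psi(\pm\epsilon)=\pm1$. Hence $\phi$ is continuous and increases as $\xi$ moves away from $[-\epsilon,\epsilon]$ on either side.

The number $\rho$ is the Chebyshev rate for the interval $[1-\epsilon,1+\epsilon]$. Lemma A.1 of the appendix shows that an outlying eigenvalue $1+\xi$ multiplies the Chebyshev bound by $\phi(\xi)$.

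**THEOREM 3.4** (optimal error bound). *Let $\tau>0$ and $0<\epsilon<\min\{w,1-\tau\}$, and define*

$$
\Gamma=\max\big\{\phi(-s)\,\phi(w\epsilon/s):\ \epsilon\le s\le\min\{w,1-\tau\}\big\}.
$$

- (a) *If $(P,B)$ has type $(d,w,\epsilon)$ and $B\succeq\tau P$, then the PCG errors satisfy*
$$
\|e_k\|_B\le 2\,\Gamma^d\rho^k\,\|e_0\|_B\qquad\text{for all }k\ge1 .
$$
- (b) *Let $W_k$ be the supremum of $\|e_k\|_B/\|e_0\|_B$ over all $e_0\ne0$ and all pairs $(P(\nu),B(\nu))$, of any dimensions, that satisfy the hypotheses of* (a)*. Then $W_k/(2\Gamma^d\rho^k)\to1$ as $k\to\infty$.*
- (c) *It holds that $\Gamma\le4w/(\tau\epsilon)$. If $w<1$ and $\tau=1-w$, then $B\succeq\tau P$ follows from the type, and*
$$
\Gamma=\big(\sqrt t+\sqrt{t-1}\,\big)^2,\qquad t=\frac{w(1-\epsilon^2)}{\epsilon(1-w^2)} .
$$

*Proof.* (a) Consider a couple $(\theta^+,\theta^-)$ and put $s=\max\{\theta^-,\epsilon\}$. By (3.2) and $B\succeq\tau P$, we have $s\le\min\{w,1-\tau\}$ and $\theta^+\le w\epsilon/s$. The monotonicity of $\phi$ gives $\phi(-\theta^-)\phi(\theta^+)\le\Gamma$.

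Let $\mathcal E$ be the union of $[-\epsilon,\epsilon]$ and the spectrum of $P^{-1}B-I$. Each isolated point of $\mathcal E$ comes from a couple, so the product of $\phi$ over these points is at most $\Gamma^d$. The optimality property of PCG gives $\|e_k\|_B\le\max_{\mathcal E}|q|\,\|e_0\|_B$ for every polynomial $q$ of degree at most $k$ with $q(-1)=1$. Lemma A.1 now gives (a).

(b) Choose distinct $s_1,\dots,s_d$ strictly between $\epsilon$ and $\min\{w,1-\tau\}$. Let $\mathcal E$ consist of $[-\epsilon,\epsilon]$ and the $2d$ distinct points $-s_i$ and $w\epsilon/s_i$.

For each $k$, take the $k+1$ points of $\mathcal E$ provided by Lemma A.1. Proposition 3.3 gives a pair of type $(d,w,\epsilon)$ for which the spectrum of $P^{-1}B-I$ lies in $\mathcal E$ and contains these points. In particular, $B\succeq\tau P$. Lemmas A.1 and A.2 then give

$$
\liminf_{k\to\infty}\frac{W_k}{\rho^k}\ge2\prod_{i=1}^d\phi(-s_i)\phi(w\epsilon/s_i).
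$$

Letting the $s_i$ approach a maximizer in the definition of $\Gamma$, and using (a), proves (b).

(c) For $\epsilon\le s\le1-\tau$, we have $|\psi(-s)|\le s/(\epsilon\tau)$. For $\xi\ge\epsilon$, we have $\psi(\xi)\le\xi/\epsilon$. Since $\phi\le2|\psi|$ at these points, $\Gamma\le4w/(\tau\epsilon)$.

Now let $w<1$ and $\tau=1-w$. Then $\theta_1\le w$ implies $B\succeq\tau P$. For $a\ge\epsilon$ and $\epsilon\le s<1$, write $X=\psi(a)=\cosh\alpha$ and $Y=-\psi(-s)=\cosh\beta$ with $\alpha,\beta\ge0$. Then $\phi(a)\phi(-s)=e^{\alpha+\beta}$, and

$$
a=\epsilon\,\frac{X-\epsilon}{1-\epsilon X},\qquad s=\epsilon\,\frac{Y+\epsilon}{1+\epsilon Y}.
$$

The condition $as=w\epsilon$ becomes $\epsilon(X-\epsilon)(Y+\epsilon)=w(1-\epsilon X)(1+\epsilon Y)$. Conversely, any solution with $X,Y\ge1$ has $\epsilon X<1$, and so gives $a\ge\epsilon$ and $s\in[\epsilon,w]$.

Put $S=\sinh\frac{\alpha+\beta}2$ and $T=\sinh\frac{\alpha-\beta}2$. Then $XY=1+S^2+T^2$ and $X-Y=2ST$, and $\alpha,\beta\ge0$ is equivalent to $|T|\le S$. The condition takes the form

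$$
(1+w\epsilon)(S^2+T^2)+2(w+\epsilon)ST=(w-\epsilon)(1-\epsilon^2)/\epsilon .
$$

This is an ellipse, because $(1+w\epsilon)^2-(w+\epsilon)^2=(1-w^2)(1-\epsilon^2)>0$. The largest $S$ occurs at $T=-(w+\epsilon)S/(1+w\epsilon)$, which satisfies $|T|<S$. At that point

$$
S^2=\frac{(1+w\epsilon)(w-\epsilon)}{\epsilon(1-w^2)}=t-1.
$$

The formula follows from $e^{\alpha+\beta}=(S+\sqrt{1+S^2})^2$. $\square$

Since $\rho\le\epsilon$, parts (a) and (c) combine with Proposition 2.2 to give the following.

**COROLLARY 3.5** (order of convergence). *Assume* (A1)–(A4) *and* (P)*, and let $w$, $c$, and $\tau$ be the constants of Proposition 2.2. For all small $\mu$ and all $j\ge1$, PCG for $B=B(\nu)$ with preconditioner $P(\nu)$ satisfies*

$$
\|e_{d+j}\|_B\le2\,(4w/\tau)^d\,(c\mu)^j\,\|e_0\|_B .
$$

## 4. Active-set preconditioning

Let $\mathcal C=\mathcal S\cup\mathcal M$ and $K_{\mathcal C}=M+A_{\mathcal C}^TD_{\mathcal C}^{-1}A_{\mathcal C}$. Partition $x_2=(x_{\mathcal C},x_{\mathcal B})$, and partition $y=x_2+D^{-1}Ax_1$ in the same way. The two active-set preconditioners of [8, (4.5) and (4.6)] are the symmetric matrices with quadratic forms

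$$
\begin{aligned}
x^TP^1(\nu)x&=x_1^TK_{\mathcal C}x_1+\nu y_{\mathcal C}^TD_{\mathcal C}y_{\mathcal C}+\nu y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B},\\
x^TP^2(\nu)x&=x_1^TK_{\mathcal C}x_1+\nu y_{\mathcal C}^TD_{\mathcal C}y_{\mathcal C}+\nu x_{\mathcal B}^TD_{\mathcal B}x_{\mathcal B}.
\end{aligned}\tag{4.1}
$$

For these, [8] replaces (P) by the following assumption.

- (P′) $\|M\|=O(1)$, and $K_{\mathcal C}$ is positive definite with least eigenvalue $\Omega(1)$.

In [8], the omission of $A_{\mathcal B}$ from $P^2(\nu)$ is treated as a perturbation that moves the eigenvalues by $O(\mu^{1/2})$. That estimate is too coarse to preserve the results of section 3. We avoid it by enlarging the core.

**THEOREM 4.1** (bounds for the active-set preconditioners). *Assume* (A1)–(A3) *and* (P′)*, and let $P$ be $P^1(\nu)$ or $P^2(\nu)$. There are constants $w$ and $c$ such that $(P,B(\nu))$ has type $(d,w,c\mu)$ for all small $\mu$, and the conclusions of Theorem 3.2 hold for $P^{-1}B(\nu)$. If* (A4) *also holds, then $B(\nu)\succeq\tau P$ for a constant $\tau\in(0,1)$, and the bounds of Theorem 3.4(a) and Corollary 3.5 hold.*

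*Proof.* Comparison of (4.1) with (2.1) shows that a core for $P^1(\nu)$ is

$$
K=K_{\mathcal C},\qquad\Delta=H-M+A_{\mathcal B}^TD_{\mathcal B}^{-1}A_{\mathcal B}.
$$

For $P^2(\nu)$, use the variables $(x_1,x_{\mathcal B},(\nu D_{\mathcal C})^{1/2}y_{\mathcal C})$ and expand $y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B}$ in (2.1). This gives the core

$$
K=\begin{pmatrix}K_{\mathcal C}&\\&\nu D_{\mathcal B}\end{pmatrix},\qquad
\Delta=\begin{pmatrix}H-M+(1+\nu)A_{\mathcal B}^TD_{\mathcal B}^{-1}A_{\mathcal B}&\nu A_{\mathcal B}^T\\ \nu A_{\mathcal B}&0\end{pmatrix}.
$$

In both cases $\|\Delta\|=O(1)$ and $\kappa_1=\Omega(1)$. The argument of Proposition 2.2 shows that all but $d$ eigenvalues of $K_{\mathcal C}$ are $\Omega(1/\mu)$. The same is true of every eigenvalue of $\nu D_{\mathcal B}$. This establishes the type, which is all that the proof of Theorem 3.2 uses.

Now assume (A4). For $P^1(\nu)$, the matrix $K+\Delta$ is the condensed matrix. For $P^2(\nu)$, its quadratic form is $x_1^T(H+A^TD^{-1}A)x_1+\nu y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B}$, and $\|x_{\mathcal B}\|\le\|y_{\mathcal B}\|+O(\mu)\|x_1\|$. In both cases the least eigenvalue of $K+\Delta$ is $\Omega(1)$, and $\tau$ is obtained as in Proposition 2.2. Theorem 3.4 then applies. $\square$

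## 5. On inexact solves and unknown inertia

We now allow $B$ to be any symmetric matrix. Fix $\tau\in(0,1]$ and $\eta\in[0,1)$. The method considered is the untruncated flexible conjugate-gradient method (see [17]) with a curvature test. For $i=0,1,\dots$, as long as $r_i\ne0$, it performs the following steps.

1. Find any $v_i$ such that $\|v_i-P^{-1}r_i\|_P\le\eta\,\|P^{-1}r_i\|_P$.
2. Set $p_i=v_i-\sum_{l<i}(v_i^TBp_l/p_l^TBp_l)\,p_l$.
3. If $p_i^TBp_i<\tau\,p_i^TPp_i$, stop.
4. Set $\alpha_i=p_i^Tr_i/p_i^TBp_i$, $\ x^{(i+1)}=x^{(i)}+\alpha_ip_i$, and $r_{i+1}=r_i-\alpha_iBp_i$.

For $\eta=0$, the iterates are those of PCG. A stop in step 3 certifies that $P^{-1}B$ has an eigenvalue below $\tau$. For small $\tau$, this means that the inertia is wrong or nearly so. The absence of a stop does not certify correct inertia.

When $\eta>0$, the residuals need not lie in the Krylov spaces of PCG, and polynomial bounds are unavailable. Instead, we estimate the volume spanned by the residuals from above and below.

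**LEMMA 5.1** (residual bound for inexact solves). *If $k$ iterations are completed, then*

$$
\|r_k\|_{P^{-1}}\le\frac{\Sigma_k}{\big(\tau(1-\eta^2)\big)^k}\,\|r_0\|_{P^{-1}},\qquad
\Sigma_k=\sum_{l=0}^k\binom kl\theta_1\cdots\theta_l\Big(\frac\eta{1-\eta}\Big)^{k-l}.
$$

*Proof.* After replacing $B$ by $P^{-1/2}BP^{-1/2}$ and transforming the vectors accordingly, we may assume $P=I$. The $\theta_l$ are then the singular values of $B-I$. We may also assume $r_k\ne0$.

By induction, the $p_i$ are $B$-conjugate, and $r_j$ is orthogonal to $p_i$ and $v_i$ for $i<j$. In particular, $p_i^Tr_i=v_i^Tr_i$. Step 1 gives $\|v_i\|\ge(1-\eta)\|r_i\|$ and

$$
2v_i^Tr_i\ge\|v_i\|^2+(1-\eta^2)\|r_i\|^2\ge2\sqrt{1-\eta^2}\,\|v_i\|\|r_i\|>0 .
$$

Hence $\|p_i\|\ge\sqrt{1-\eta^2}\,\|v_i\|$. Since step 3 did not cause a stop, $\alpha_i>0$ and

$$
\frac{\alpha_i\|v_i\|^2}{v_i^Tr_i}=\frac{\|v_i\|^2}{p_i^TBp_i}\le\frac1{\tau(1-\eta^2)} .\tag{5.1}
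$$

Let $\operatorname{vol}(X)=\det(X^TX)^{1/2}$, which is the norm of the exterior product of the columns of $X$. The matrix $(v_0\ \cdots\ v_{k-1}\ r_k)^T(r_0\ \cdots\ r_k)$ is lower triangular. The Cauchy–Schwarz and Hadamard inequalities, applied to its determinant, give

$$
\|r_k\|\prod_{i<k}v_i^Tr_i\le\operatorname{vol}(r_0,\dots,r_k)\prod_{i<k}\|v_i\| .\tag{5.2}
$$

For $l<i$, the vector $Bp_l=(r_l-r_{l+1})/\alpha_l$ lies in the span of $r_0,\dots,r_i$. Modulo this span, $r_{i+1}$ therefore equals $-\alpha_i\|v_i\|g_i$, where

$$
g_i=\frac{Bv_i-r_i}{\|v_i\|}=(B-I)u_i+h_i,\qquad u_i=\frac{v_i}{\|v_i\|},\qquad h_i=\frac{v_i-r_i}{\|v_i\|}.
$$

Replacing $r_k,r_{k-1},\dots,r_1$ in turn, we obtain

$$
\operatorname{vol}(r_0,\dots,r_k)\le\|r_0\|\operatorname{vol}(g_0,\dots,g_{k-1})\prod_{i<k}\alpha_i\|v_i\| .\tag{5.3}
$$

Expand the exterior product of the $g_i$ by multilinearity. The $l$th exterior power of $B-I$ has norm $\theta_1\cdots\theta_l$, while $\|u_i\|=1$ and $\|h_i\|\le\eta/(1-\eta)$. Each of the $\binom kl$ terms with $l$ factors of the form $(B-I)u_i$ thus has norm at most $\theta_1\cdots\theta_l(\eta/(1-\eta))^{k-l}$. It follows that $\operatorname{vol}(g_0,\dots,g_{k-1})\le\Sigma_k$. Combining this with (5.1)–(5.3) proves the lemma. $\square$

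The next theorem needs neither the partition (A2) nor the rank condition (A3).

**THEOREM 5.2** (worst-case residual). *Let $0\le\eta\le1/2$ and $0<\tau\le1$.*

- (a) *For any core of $(P,B)$, if $k$ iterations are completed, then*
$$
\|r_k\|_{P^{-1}}\le\Big(\frac6\tau\Big)^k\prod_{i=1}^k\max\{w_i,\eta\}\ \|r_0\|_{P^{-1}} .
$$
- (b) *Let $A$, $D$, and $M$ be given, with $K=M+A^TD^{-1}A$ positive definite. Let $P=P(\nu)$, $\delta>0$, $\bar w_i=\delta/\kappa_i$, and $1\le k\le n$. There are a symmetric $H$ with $0\preceq H-M\preceq\delta I$, a residual $r_0\neq0$, and admissible vectors $v_i$ such that $k$ iterations are completed for $B=B(\nu)$ and*
$$
\|r_k\|_{P^{-1}}\ge(4+4\bar w_1)^{-k-1}\prod_{i=1}^k\max\{\bar w_i,\eta\}\ \|r_0\|_{P^{-1}} .
$$

*Proof.* (a) Lemma 3.1 and $\eta/(1-\eta)\le2\eta$ give $\Sigma_k\le4^k\prod_{i\le k}\max\{w_i,\eta\}$. Since $4/(1-\eta^2)<6$, the bound follows from Lemma 5.1.

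(b) Let $l$ be the number of indices $i\le k$ with $\bar w_i>\eta$. We use exact solves for $l$ iterations and inexact solves afterward.

Suppose first that $l\ge1$. Let $1=t_1>\dots>t_{l+1}=0$ be the extreme points of the shifted Chebyshev polynomial $T_l(2t-1)$ on $[0,1]$. Lagrange interpolation expresses its leading coefficient as

$$
\sum_i\prod_{j\ne i}|t_i-t_j|^{-1}=2^{2l-1}.
$$

Let $u_i$ be orthonormal eigenvectors of $K$ for the $\kappa_i$, and put $H=M+\delta\sum_{i\le l}t_iu_iu_i^T$. The nonunit eigenvalues of $P^{-1}B$ are $1+y_i$, where $y_i=\bar w_it_i$ for $i\le l$. Set $y_{l+1}=0$. For $i<j$ we have $y_i-y_j\ge\bar w_i(t_i-t_j)$, so that

$$
\prod_{j\ne i}|y_i-y_j|\ge\bar w_1\cdots\bar w_l\prod_{j\ne i}|t_i-t_j|\qquad(1\le i\le l+1).
$$

By Lemma A.2, there is a nonzero $e_0$ in an invariant subspace $\mathcal V_l$ of dimension $l+1$ such that

$$
\|e_l\|_B\ge(4+4\bar w_1)^{-l}\,\bar w_1\cdots\bar w_l\,\|e_0\|_B .\tag{5.4}
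$$

If $l=0$, take $H=M$ and any $e_0\neq0$, and let $\mathcal V_0$ be the span of $e_0$. Then (5.4) is trivial.

Normalize so that $P=I$. Then $I\preceq B\preceq(1+\bar w_1)I$, so step 3 never causes a stop. Moreover, $B=I$ on $\mathcal V_l^\perp$. For $i=l,\dots,k-1$, choose a unit vector $f_i\perp\mathcal V_i$ and put

$$
v_i=r_i+\eta\|r_i\|f_i,\qquad \mathcal V_{i+1}=\mathcal V_i+\operatorname{span}\{f_i\}.
$$

This is possible because $k+1\le n+m$. By induction, $\mathcal V_i$ is invariant under $B$ and contains $e_i$, $r_i$, and all earlier directions. Thus $p_i=\tilde p_i+\eta\|r_i\|f_i$ with $\tilde p_i\in\mathcal V_i$, and

$$
\|r_i\|^2=p_i^Tr_i=\tilde p_i^TBe_i\le\|\tilde p_i\|_B\|e_i\|_B .
$$

Put $s=\|r_i\|^2/\|e_i\|_B^2\le1+\bar w_1$. Then $p_i^TBp_i\ge(s+\eta^2)\|r_i\|^2$, and

$$
\frac{\|e_{i+1}\|_B^2}{\|e_i\|_B^2}=1-\frac{\|r_i\|^4}{p_i^TBp_i\,\|e_i\|_B^2}\ge\frac{\eta^2}{s+\eta^2}\ge\frac{\eta^2}{(4+4\bar w_1)^2}.
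$$

The result follows from this estimate and (5.4), since $\|r_k\|\ge\|e_k\|_B$ and $\|r_0\|\le(1+\bar w_1)^{1/2}\|e_0\|_B$. $\square$

**COROLLARY 5.3** (order of convergence with inexact solves). *Assume* (A1)–(A3) *and let $B=B(\nu)$. Let $P$ be either $P(\nu)$ under* (P)*, or $P^1(\nu)$ or $P^2(\nu)$ under* (P′)*. Fix $\tau\in(0,1]$ and $j\ge1$. The following hold uniformly for $0\le\eta\le1/2$.*

- (a) *Within $d+j$ iterations, the method either finds $p$ with $p^TBp<\tau p^TPp$, or reduces $\|r\|_{P^{-1}}$ by a factor $O((\mu+\eta)^j)$.*
- (b) *If $P=P(\nu)$, $\|D^{-1}\|=O(1/\mu)$, and $d+j\le n$, then this order is attained for some $H$ satisfying* (A1) *and* (A4)*, some right-hand side, and some admissible solves.*
- (c) *If $B\succeq\tau P$ and $\|D\|+\|D^{-1}\|=O(1/\mu)$, then within $d+j$ iterations the Euclidean norm of the primal-dual error is reduced by a factor $O(\mu^{-1}(\mu+\eta)^j)$.*

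*Proof.* Part (a) follows from Theorem 5.2(a), Proposition 2.2, and Theorem 4.1.

For (b), the quadratic form of $K$ is $O(1)$ on unit vectors in the null space of $A_{\mathcal S}$, so $\kappa_i=O(1)$ for $i\le d$. Also $\kappa_n=O(1/\mu)$ and $\kappa_1=\Omega(1)$. Apply Theorem 5.2(b) with $\delta=1$.

For (c), step 3 never causes a stop. We have $\|e_k\|_P\le\|r_k\|_{P^{-1}}/\tau$ and $\|r_0\|_{P^{-1}}\le(1+\theta_1)\|e_0\|_P$. It therefore suffices to show that $P$ has condition number $O(\mu^{-2})$. Clearly $\|P\|=O(1/\mu)$. If $x^TPx=1$, then (2.1) or (4.1) shows in turn that $\|x_1\|$, $\|D^{-1/2}Ax_1\|$, and $\|D^{1/2}x_2\|$ are $O(1)$. Hence $\|x\|^2=O(1/\mu)$, which means $\|P^{-1}\|=O(1/\mu)$. $\square$

In the setting of part (b), an inner tolerance $\eta=O(\mu)$ is thus necessary and sufficient to retain the worst-case order of exact preconditioning. In the same setting, for $d\ge1$, Theorem 5.2(b) with $k=d$ shows that the relative residual after $d$ iterations need not tend to zero with $\mu$. The delay of $d$ iterations therefore cannot be shortened.

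## 6. Some examples

### 6.1. Eigenvalues at intermediate distances

In Proposition 3.3, take $d=1$, $w=1$, $\epsilon=\mu$, and $s_1=\mu^\gamma$ with $0<\gamma<1$. Assumptions (A1)–(A4) and (P) hold, and the outlying eigenvalues are $1-\mu^\gamma$ and $1+\mu^{1-\gamma}$. Every division of the exponent within a couple is therefore possible.

For $\gamma=1/2$, there are $d+1$ eigenvalues at distance $\mu^{1/2}$ from one. The exponent in [8, Theorem 3.6] thus cannot be raised as a bound on $\theta_{d+1}$ alone. Nevertheless, two PCG iterations reduce the error by a factor $O(\mu)$.

### 6.2. Published results for random problems

The problems in [8, Table 6.2] have $n+m=1000$ and $d=300$. For $\mu=10^{-6}$ and $\mu=10^{-8}$, exactly 300 eigenvalues are farther than $10^{-2}$ from one. This corresponds to the case $i=d$ of Theorem 3.2(b), in which the cluster has radius $O(\mu)$.

The reported counts are consistent with this scaling. For $\mu=10^{-2}$, $10^{-4}$, and $10^{-6}$, the numbers of eigenvalues within distance $\mu$ of one are 612, 612, and 612 for $P(1)$. For $P^2(1)$ they are 567, 566, and 566.

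## 7. Summary and further research

Under the assumptions of [8], the eigenvalues outside a cluster of radius $O(\mu)$ have been shown to belong to at most $d$ couples whose deviations from one have product $O(\mu)$. For uniformly correct inertia, this gives a PCG error bound of order $\mu^j$ after $d+j$ iterations, with optimal rate and constant. For the flexible method with a curvature test, the sharp order is $(\mu+\eta)^j$, whatever the inertia. The upper bounds also hold for both active-set preconditioners.

The constant in Theorem 3.4 is shown to be optimal only as $k\to\infty$, with unrestricted dimensions. The exact worst case for fixed $k$ remains open. The constants in the order estimates may grow exponentially with $d$, so these estimates are most informative when $d$ is moderate. Finally, section 5 requires all previous directions to be stored. Truncated recurrences and rounding errors would need a separate analysis.

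## Appendix. Polynomial bounds

The first lemma is the analogue, for an interval together with isolated points, of the Totik–Widom bound and Szegő–Widom asymptotics in [4, 5]. The proof of the upper bound is an elementary form of the gap-counting argument used there.

We need an inequality of Duffin and Schaeffer [7] (see also [3, Chapter 6]). If $g$ is a real trigonometric polynomial of degree at most $k$ with $|g|\le1$ on the real line, then $|g(z)|\le\cosh(k\operatorname{Im}z)$ for all complex $z$.

For distinct points $y_0,\dots,y_k>-1$ with Lagrange basis polynomials $\ell_i$, write

$$
\Lambda(y)=\sum_{i=0}^k|\ell_i(-1)|=\sum_{i=0}^k\prod_{j\ne i}\frac{1+y_j}{|y_i-y_j|}.
$$

**LEMMA A.1.** *Let $0<\epsilon<1$, and let $\xi_1,\dots,\xi_l>-1$ be distinct points outside $[-\epsilon,\epsilon]$. With $\rho$ and $\phi$ as in* (3.3)*, put*

$$
\mathcal E=[-\epsilon,\epsilon]\cup\{\xi_1,\dots,\xi_l\},\qquad \Phi=\prod_{i=1}^l\phi(\xi_i).
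$$

*For $k\ge1$, let $E_k$ be the minimum of $\max_{\mathcal E}|q|$ over real polynomials $q$ of degree at most $k$ with $q(-1)=1$. Then $E_k=1/\Lambda(y)$ for some $k+1$ points of $\mathcal E$, and*

$$
E_k\le2\Phi\rho^k,\qquad\lim_{k\to\infty}E_k/\rho^k=2\Phi .
$$

*Proof.* Scale the minimizer to obtain $q_k$ with $\max_{\mathcal E}|q_k|=1$ and $q_k(-1)=1/E_k\ge1$. The functions $(1+\xi)\xi^i$, $0\le i<k$, form a Haar system on $(-1,\infty)$. By the alternation theorem, $q_k$ takes the values $\pm1$ alternately at points $y_0<\dots<y_k$ of $\mathcal E$. The numbers $\ell_i(-1)$ also alternate in sign, so $q_k(-1)=\Lambda(y)$.

The map $\xi(\zeta)=\epsilon(\zeta+1/\zeta)/2$ takes the punctured open unit disk one-to-one onto $\mathbb C\setminus[-\epsilon,\epsilon]$, and $\xi(-\rho)=-1$. For $\beta=(\zeta+\rho)/(1+\rho\zeta)$, direct calculation gives $\beta+1/\beta=2\psi(\xi(\zeta))$. Hence, for real $\zeta$ in the punctured disk with $\xi(\zeta)>-1$,

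$$
\Big|\frac{\zeta+\rho}{1+\rho\zeta}\Big|=\frac1{\phi(\xi(\zeta))}.\tag{A.1}
$$

Let $0<\vartheta<\pi$, excluding the finitely many values for which $\cos\vartheta=q_k(\xi_i)$ for some $i$. The polynomial $q_k-\cos\vartheta$ has one simple zero in each interval $(y_{i-1},y_i)$ and no other zeros.

The complement of $\mathcal E$ in its convex hull consists of $l$ open gaps, and each $\xi_i$ is the outer endpoint of exactly one of them. A gap contains no $y_i$, so it contains at most one zero. By the monotonicity of $\phi$, the product of $\phi$ over all the zeros is at most $\Phi$.

The function $\zeta^k(q_k(\xi(\zeta))-\cos\vartheta)$ is a polynomial in $\zeta$ that does not vanish at the origin. The Poisson–Jensen formula at $-\rho$, together with (A.1), gives

$$
\log\big(\rho^k(q_k(-1)-\cos\vartheta)\big)\ge\int_0^{2\pi}\log|q_k(\epsilon\cos t)-\cos\vartheta|\,d\omega(t)-\log\Phi ,
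$$

where $\omega$ is the Poisson probability measure for $-\rho$.

Average this inequality over $\vartheta\in(0,\pi)$. By concavity of the logarithm, the average of the left-hand side is at most $\log(\rho^kq_k(-1))$. The integrand on the right is bounded above, so the integrations may be interchanged. Since

$$
\frac1\pi\int_0^\pi\log|u-\cos\vartheta|\,d\vartheta=-\log2\qquad(-1\le u\le1),
$$

we obtain $\rho^k/E_k\ge1/(2\Phi)$. This is the upper bound.

For the limit, put $f_k(\zeta)=\zeta^kq_k(\xi(\zeta))$, so that $|f_k(-\rho)|=\rho^k/E_k$. The Duffin–Schaeffer inequality for $g(t)=q_k(\epsilon\cos t)$ gives $|f_k(\zeta)|\le(1+|\zeta|^{2k})/2$ in the unit disk. If $\zeta_i$ is the point of the open disk with $\xi(\zeta_i)=\xi_i$, then $|f_k(\zeta_i)|\le|\zeta_i|^k\to0$.

By Montel's theorem, every subsequence of $(f_k)$ has a locally uniformly convergent subsequence. Its limit $f$ satisfies $|f|\le1/2$ and vanishes at each $\zeta_i$. The Schwarz lemma and (A.1) give $|f(-\rho)|\le1/(2\Phi)$. Therefore $\limsup\rho^k/E_k\le1/(2\Phi)$. $\square$

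The second lemma is Greenbaum's construction [10].

**LEMMA A.2.** *Let $P$ and $B$ be symmetric positive definite, and let $1+y_0,\dots,1+y_k$ be distinct eigenvalues of $P^{-1}B$ with $B$-orthonormal eigenvectors $u_0,\dots,u_k$. There is an $e_0\ne0$ in the span of these vectors for which PCG gives $\|e_k\|_B\ge\|e_0\|_B/\Lambda(y)$.*

*Proof.* Put $\omega_i=|\ell_i(-1)|/\Lambda(y)$ and $e_0=\sum_i\omega_i^{1/2}u_i$, so that $\|e_0\|_B=1$. We have $e_k=q(P^{-1}B-I)e_0$ for a polynomial $q$ of degree at most $k$ with $q(-1)=1$. Hence

$$
1=\sum_i\ell_i(-1)q(y_i)\le\Lambda(y)\sum_i\omega_i|q(y_i)|\le\Lambda(y)\Big(\sum_i\omega_iq(y_i)^2\Big)^{1/2}=\Lambda(y)\|e_k\|_B .\qquad\square
$$
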